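# A SHARP LOWER BOUND FOR THE HYBRID INERTIAL PROJECTION-PROXIMAL METHOD ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moudafi added an inertial term to the hybrid projection-proximal algorithm of Solodov and Svaiter and suggested that it could accelerate convergence. We determine the possible gain on convex quadratics for inertial parameters in $[0,1]$. With proximal parameter $1$, tolerance $0<\sigma\le 1/2$, and a start at rest within distance $1$ of a minimizer, the least objective error that can be guaranteed within $N$ iterations is, up to absolute constants,
$$\frac1{N^2}+\frac{\sigma^2}{N\log(1/\sigma)}.$$
The lower bound holds for all such inertial sequences simultaneously, so it covers adaptive rules. A lower bound of order $1/N$ persists for every $\sigma\in\,]0,1[$ and every prescribed sequence of proximal parameters bounded away from $0$ and $\infty$. In contrast, for small $\sigma$, a feedback rule for the proximal parameter restores the rate $O(1/N^2)$ on all closed proper convex functions with a minimizer.

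**Mathematics Subject Classification:** Primary 90C25, 65K10; Secondary 47H05, 68Q25.

**Key words:** Hybrid projection-proximal method, inertia, relative error, lower bound, parametric resonance.

**Contents:** 1. Introduction and Preliminaries. 2. Convergence Analysis. 3. Conclusion.

## 1. Introduction and Preliminaries

Two modifications of the proximal point algorithm aim at reducing its cost. The hybrid method of Solodov and Svaiter [16] makes each iteration cheaper: it accepts a fixed relative error in the subproblem and corrects it by a projection. The inertial method of Alvarez and Attouch [2] seeks to reduce the number of iterations by extrapolation. Moudafi [15] combined the two and concluded that the second-order character of the resulting scheme might be used for acceleration. We examine how far the two benefits are compatible in convex minimization, where inertia is known to accelerate the exact method.

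Let $\mathcal H$ be a real Hilbert space and let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its subdifferential $A=\partial f$ is maximal monotone. We assume that the problem
$$\text{find } x\in\mathcal H \text{ such that } 0\in A(x) \tag{1.1}$$
has a nonempty solution set $S$. By a *convex quadratic* we mean a continuous one. The method of [15], started at rest, reads as follows.

**Algorithm 1.1.** *Take $x_0=x_1\in\mathcal H$ and $\sigma\in[0,1[$. At iteration $n\ge1$, select $\alpha_n\ge0$ and $\mu_n>0$, put*
$$z_n=x_n+\alpha_n(x_n-x_{n-1}), \tag{1.2}$$
*and obtain $y_n$ and $v_n\in A(y_n)$ with*
$$\|v_n+\mu_n(y_n-z_n)\|\le\sigma\max\{\|v_n\|,\ \mu_n\|y_n-z_n\|\}. \tag{1.3}$$
*If $v_n=0$, stop. Otherwise set*
$$x_{n+1}=z_n-t_nv_n,\qquad t_n=\frac{\langle v_n,z_n-y_n\rangle}{\|v_n\|^2}. \tag{1.4}$$

We call *solver* any procedure that supplies pairs $(y_n,v_n)$ satisfying (1.3). With $u=\mu_n(z_n-y_n)$, the test gives $\|u\|\le\|v_n\|/(1-\sigma)$ and $\langle v_n,u\rangle\ge(1-\sigma)\|v_n\|^2$. The vector $d_n:=y_n-x_{n+1}$ is orthogonal to $v_n$, and $\mu_n\|d_n\|$ is the distance from $u$ to $\mathbb Rv_n$. Hence
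$$1-\sigma\le\mu_nt_n\le\frac1{1-\sigma},\qquad \mu_n\|d_n\|\le\frac{\sigma}{1-\sigma}\|v_n\|. \tag{1.5}$$
Within these limits the step length $t_n$ is decided by the solver. This feature of the projection step is the source of our lower bound.

It is proved in [15] that the iterates converge weakly if $\{\mu_n\}$ is bounded, $0\le\alpha_n\le\alpha<1$ and $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$. Relaxed variants are studied in [1, 3]. For $\sigma=0$ and constant $\mu_n$, Güler [8] showed that suitable $\alpha_n\in[0,1[$ improve the objective error from $O(1/N)$ to $O(1/N^2)$. Monteiro and Svaiter [14] and Barré, Taylor and Bach [5] retain the latter rate under relative errors, using extragradient corrections instead of (1.4).

The closest negative results that we know concern gradient methods. Acceleration under relative gradient errors is analysed, with restarts, in [9], and Vasin and Gasnikov [18] prove a lower bound for that oracle on strongly convex quadratics. Limits on the heavy-ball method with exact gradients appear in [7, 10]. These results do not apply to Algorithm 1.1, in which $v_n$ is an exact subgradient at an approximate proximal point. Banman et al. [4] observed that parametric resonance can make stochastic gradient descent with momentum diverge. Resonance is one of our ingredients too, but we must also defeat rules that lower the inertia whenever an instability appears.

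Fix $\mu_n\equiv1$, and consider the worst value of $\min_{n\le N}f(y_n)-\min f$ over convex quadratics, solvers, and starting points with $\operatorname{dist}(x_1,S)\le1$. Let $\mathcal E(N,\sigma)$ be the infimum of this worst value over all rules for choosing $\alpha_n\in[0,1]$. A rule may use $N$, $\sigma$, $f$ and the past of the run. We shall prove that, for $0<\sigma\le1/2$,
$$\frac{c}{N\min\{N,L(\sigma)\}}\le\mathcal E(N,\sigma)\le\frac{C}{N\min\{N,L(\sigma)\}},\qquad L(\sigma):=\frac{\log(e/\sigma)}{\sigma^2}. \tag{1.6}$$
Here and below, $c$ and $C$ denote positive absolute constants, which may change from line to line.

Thus, for fixed $\sigma>0$, such inertia gains only a constant factor. The order $1/N^2$ can be guaranteed at horizon $N$ exactly when $\sigma=O(\sqrt{(\log N)/N})$. The lower bound is Theorem 2.4, which also treats prescribed variable parameters $\mu_n\in[1,\bar\mu]$. The upper bound is Theorem 2.6. Theorem 2.7 shows that, for small $\sigma$, the word "prescribed" cannot be dropped.

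## 2. Convergence Analysis

Our solver does two things. It modulates $t_n$, so that one eigencomponent grows whenever $\alpha_n$ stays near $1$. It also leaks a fraction of the residual into components that decay very slowly, so that this growth cannot be erased quickly.

### 2.1. Resonance

For an integer $m\ge2$, $\alpha\in[0,1]$ and $0<\beta\le2$, put
$$M(\alpha,\beta)=\frac1{1+\beta/m^2}\begin{pmatrix}1&\alpha/m\\-\beta/m&\alpha\end{pmatrix}. \tag{2.1}$$
If $(1+\beta/m^2)\xi_{n+1}=\xi_n+\alpha(\xi_n-\xi_{n-1})$, this matrix maps the *state* $(\xi_n/m,\ \xi_n-\xi_{n-1})$ at time $n$ to the state at time $n+1$. The *damping* of a set of indices is the sum of $1-\alpha_i$ over that set.

For constant $\mu_n$, the next lemma uses a discrete form of Meissner's two-valued equation (see [11]). The general case is in the spirit of Millionshchikov's perturbations of linear systems [12].

**Lemma 2.1.** *Let $0<\sigma<1$ and $\{\mu_n\}\subset[1,\bar\mu]$. There exist $m\ge2$, $\gamma\in\,]0,\frac12]$, $\nu\in\,]0,\frac13]$ and $c_0>0$, depending only on $\sigma$ and $\bar\mu$, and numbers $\beta_n$ with $|\mu_n\beta_n-1|\le\sigma/3$, such that*
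$$\|M(\alpha_{n-1},\beta_{n-1})\cdots M(\alpha_k,\beta_k)\|\ge c_0e^{\nu(n-k)} \tag{2.2}$$
*whenever $1\le k<n$, $\alpha_i\in[0,1]$ and $\sum_{i=k}^{n-1}(1-\alpha_i)\le\gamma$. If $\mu_n\equiv1$, one can take $\gamma$ and $c_0$ absolute, $m\le C/\sigma$ and $\nu=c\sigma^2$.*

*Proof.* We shall cut the indices into consecutive *periods* of a common length $P$. Put $K_0=e^{2P/m}$. We have $M(\alpha,\beta)=M(1,\beta)\operatorname{diag}(1,\alpha)$ and $\|M(1,\beta)^{\pm1}\|\le1+2/m$. So a product of at most $P$ factors with damping $\Gamma\le1/2$ has an inverse of norm at most $2K_0$. It differs in norm by at most $K_0\Gamma$ from the undamped product, in which all $\alpha_i=1$.

It therefore suffices to find $\chi\in\,]0,1]$ such that any product over $J$ consecutive full periods, with total damping at most $\gamma$, has norm at least $\frac12e^{\chi J}$. Removing the two incomplete end periods then gives (2.2) with $c_0=(8e^2K_0^2)^{-1}$ and any $\nu\le\chi/P$.

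*The case $\mu_n\equiv1$.* Let $\rho=1+\sigma/8$ and $m=\lceil K/\sigma\rceil$, where $K$ is a large absolute constant. If $\tan\phi=\sqrt\beta/m$, then $\operatorname{diag}(\sqrt\beta,1)$ conjugates $M(1,\beta)$ to $\cos\phi$ times a rotation through the angle $\phi$. For $\sqrt\beta=m\tan(\pi/2l)$ this gives
$$M(1,\beta)^l=\cos^l\!\Big(\frac\pi{2l}\Big)\begin{pmatrix}0&\beta^{-1/2}\\-\beta^{1/2}&0\end{pmatrix}.$$

Let each period consist of $l_1=\lceil\pi m/2\rceil$ steps with $\sqrt\beta=m\tan(\pi/2l_1)$, followed by $l_2=\lceil\pi m/(2\rho)\rceil$ steps with $\sqrt\beta=m\tan(\pi/2l_2)$. The two values of $\sqrt\beta$ are $1+O(1/m)$ and $\rho+O(1/m)$, so $|\beta_n-1|\le\sigma/3$ for large $K$. Also $P\le5m$. If the $i$-th period has damping $\Gamma_i\le\gamma$, its matrix differs from $-\operatorname{diag}(\rho^{-1},\rho)$ by at most
$$\epsilon_i:=C(1/m+\Gamma_i).$$
We take $K$ large and $\gamma$ small enough that $\epsilon_i\le1/4$.

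Let $(p,q)$ satisfy $r:=|p/q|\le1$. Its image $(p',q')$ under this matrix satisfies
$$|q'|\ge(\rho-2\epsilon_i)|q|\ge\rho e^{-4\epsilon_i}|q|,\qquad \Big|\frac{p'}{q'}\Big|\le\frac{r/\rho+2\epsilon_i}{1-2\epsilon_i}\le\frac r\rho+8\epsilon_i.$$
Start from $(0,1)$. By induction the ratio stays below $8C(9/(\sigma m)+\gamma)$, which is at most $1$ for suitable absolute $K$ and $\gamma$. After $J$ periods the norm is at least
$$\exp\big(J(\log\rho-4C/m)-4C\gamma\big)\ge\tfrac12e^{J\sigma/10},$$
again for large $K$ and small $\gamma$, since $\log\rho\ge\sigma/9$. Thus $\chi=\sigma/10$ works, and $\chi/P\ge c\sigma^2$.

*The general case.* Write $\beta_i=(1+\theta_i)/\mu_i$. For a *block* of $m$ consecutive indices, let $U(\theta)$ be the ordered product of the matrices $(1+\beta_i/m^2)M(1,\beta_i)$. Then $\|U(\theta)\|\le e^2$ and $\det U(\theta)\ge1$.

We claim that there is $\kappa=\kappa(\sigma,\bar\mu)>0$ with the following property. If $m$ exceeds an absolute constant, then for every block and all $\zeta,\psi\in\mathbb R^2$ one can choose $|\theta_i|\le\sigma/3$ with
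$$|\langle\psi,U(\theta)\zeta\rangle|\ge|\langle\psi,U(0)\zeta\rangle|+\kappa\|\psi\|\|\zeta\|. \tag{2.3}$$

Take $\zeta$ and $\psi$ of unit length. Let $(p_i,q_i)$ be the image of $\zeta$ under the unperturbed factors preceding $i$. Let $(p_i^*,q_i^*)$ be the image of $\psi$ under the transposed product of those following $i$. For $|\theta_i|\le\vartheta\le\sigma/3$, expanding the product gives
$$\langle\psi,U(\theta)\zeta\rangle=\langle\psi,U(0)\zeta\rangle-\frac1m\sum_i\frac{\theta_i}{\mu_i}p_iq_i^*+O(\vartheta^2).$$
Both sequences of vectors have norms in $[e^{-2},e^2]$ and increments $O(1/m)$. Moreover $p_{i+1}-p_i=q_i/m$ and $q^*_{i-1}-q^*_i=p^*_i/m$.

Split the block into a bounded number of pieces on which $(p_i,q_i)$ varies by at most $e^{-2}/4$. On each piece, either $|p_i|\ge e^{-2}/4$ throughout, or $q_i$ has constant sign and $|q_i|\ge e^{-2}/4$. Hence, for $\epsilon<e^{-2}/4$, at most $C(\epsilon m+1)$ indices have $|p_i|\le\epsilon$. The same holds for $q_i^*$. For a small absolute $\epsilon$ and large $m$, at least half of the indices therefore have $|p_iq_i^*|\ge\epsilon^2$. Choose $\theta_i=\pm\vartheta$ so that all first-order terms share the sign of the unperturbed term (either common sign if that term vanishes). The gain is at least $\vartheta\epsilon^2/(2\bar\mu)-C\vartheta^2$, which is positive for small $\vartheta$. This proves (2.3).

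Let a period consist of $h$ blocks, where $\kappa(1+\kappa e^{-2})^{h-1}\ge8$, and fix $m\ge3h$ large enough for the claim. Let a unit vector $\zeta$ be given at the start of a period. Since the determinants are at least $1$, some unit vector $\psi$ is mapped to a vector of norm at least $1$ by the transposed unperturbed product of blocks $2,\dots,h$.

Apply (2.3) to the blocks in turn. The first application makes the modulus of the scalar product of $\psi$ with the final image of $\zeta$ at least $\kappa$. Each later one multiplies it by at least $1+\kappa e^{-2}$. The omitted factors $(1+\beta_i/m^2)^{-1}$ have product at least $e^{-2h/m}\ge1/2$. So the undamped period matrix $\Phi$ satisfies $\|\Phi\zeta\|\ge4$. We use $\Phi\zeta/\|\Phi\zeta\|$ as the vector for the next period, and so define all the $\beta_n$.

In the successive orthonormal bases $(\zeta^\perp,\zeta)$, each $\Phi$ takes the form $(p,q)\mapsto(ap,\ bp+dq)$ with $d\ge4$ and $|b|\le K_0$. Also $|a|\le1/4$, because $|\det\Phi|\le1$. Put $\gamma=1/(4K_0^2)$. Any matrix within $K_0\gamma$ of $\Phi$ preserves the cone $|p|\le|q|/K_0$ and at least doubles $|q|$ on it. Thus $\chi=\log2$ works. $\square$

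### 2.2. The lower bound

Fix $\sigma$, $\{\mu_n\}$ and the objects given by Lemma 2.1. Let $\mathcal H$ have an orthonormal basis $\{e_{k,j}:k\ge0,\ j\ge1\}$, and define
$$Ae_{k,j}=j^{-2}e_{k,j},\qquad f(x)=\tfrac12\langle Ax,x\rangle. \tag{2.4}$$
Then $S=\{0\}$, $\min f=0$ and $\|A\|=1$. Put $g_n=\sum_jj^{-1}e_{n,j}$, so that $\|g_n\|\le2$, and let $\eta=\sigma/(8\bar\mu)$. Our solver is
$$\bar y_n=(I+s_nA)^{-1}z_n,\qquad V_n=\|A\bar y_n\|,\qquad y_n=\bar y_n+\eta V_ng_n,\qquad v_n=Ay_n, \tag{2.5}$$
where the numbers $s_n$, with $|\mu_ns_n-1|\le\sigma/2$, are specified below.

We always start from a nonzero $x_0=x_1$ in the closed span of the $e_{0,j}$, and we let $\{\alpha_n\}\subset[0,1]$ be arbitrary. By induction, $z_n$ involves only the $e_{k,j}$ with $k<n$. Hence $\|v_n\|\ge V_n$. The vector
$$v_n+\mu_n(y_n-z_n)=(1-\mu_ns_n)A\bar y_n+\eta V_n(A+\mu_nI)g_n$$
has norm at most $(\sigma/2+4\bar\mu\eta)V_n=\sigma V_n$, so (1.3) holds. By orthogonality,
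$$t_n=\frac{s_n-\eta^2\sum_jj^{-4}}{1+\eta^2\sum_jj^{-6}}.$$
This number does not depend on $z_n$. It satisfies $0\le s_n-t_n\le3\eta^2$ and $t_n\ge1/(4\bar\mu)$.

For $n>k$, the coordinate $\xi_n=\langle x_n,e_{k,j}\rangle$ obeys
$$(1+b_{n,j})\xi_{n+1}=\xi_n+\alpha_n(\xi_n-\xi_{n-1}),\qquad 0<b_{n,j}:=\frac{t_n}{j^2+s_n-t_n}\le\frac2{j^2}, \tag{2.6}$$
and consequently
$$|\langle y_n,e_{k,j}\rangle|\ge\tfrac13|\xi_{n+1}|,\qquad V_n\ge\tfrac13j^{-2}|\xi_{n+1}|. \tag{2.7}$$
The quantity $m^2b_{n,m}$ is a continuous function of $s_n$, and it differs from $s_n$ by at most $8\eta^2\le\sigma/(6\bar\mu)$. By the intermediate value theorem we may fix $s_n$ so that $m^2b_{n,m}=\beta_n$. The solver is now completely defined, and it does not depend on $\{\alpha_n\}$.

For $k\ge1$, the coordinate $(k,j)$ vanishes at time $k$ and equals $-t_k\eta j^{-3}V_k$ at time $k+1$. Thus $V_k>0$ implies $z_{k+1}\ne0$ and $V_{k+1}>0$, and the algorithm never stops. Let $\xi^{k,j}$ be the solution of (2.6) with $\xi_k=0$ and $\xi_{k+1}=1$. By (2.7),
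$$V_n\ge\frac{\eta}{12\bar\mu j^5}\,|\xi^{k,j}_{n+1}|\,V_k\qquad(n>k\ge1). \tag{2.8}$$

We measure the accumulated inertia by
$$\Sigma_{k,n}=\sum_{k<p\le q\le n}\alpha_{p+1}\cdots\alpha_q\le(n-k)^2,$$
where empty products equal $1$.

**Lemma 2.2.** *(a) Let $0\le k<n$, and let $\xi$ solve (2.6) at the indices greater than $k$, with $\xi_k\le\xi_{k+1}=1$. If $j^2\ge4\Sigma_{k,n}$, then $\xi_{n+1}\ge1/2$.*

*(b) There is $B=B(\sigma,\bar\mu)\ge1$ such that, for $n>k\ge1$,*
$$\log(V_n/V_k)\ge-B-5\log(n-k), \tag{2.9}$$
$$\log(V_n/V_k)\ge-B+\nu(n-k)\qquad\text{if }\sum_{k<i<n}(1-\alpha_i)\le\gamma. \tag{2.10}$$
*If $\mu_n\equiv1$, then $B\le C\log(e/\sigma)$.*

*Proof.* (a) Let $\xi^*=\max_{k<i\le n+1}\xi_i\ge1$. For $k<q\le n$,
$$\xi_{q+1}-\xi_q\ge\alpha_q(\xi_q-\xi_{q-1})-2j^{-2}\xi^*.$$
By induction, $\xi_{q+1}-\xi_q\ge-2j^{-2}\xi^*\sum_{p=k+1}^q\alpha_{p+1}\cdots\alpha_q$. Summing from an index at which $\xi^*$ is attained gives $\xi_{n+1}\ge\xi^*(1-2j^{-2}\Sigma_{k,n})\ge1/2$.

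(b) Inequality (2.9) follows from (a) and (2.8) with $j=2(n-k)$. After enlarging $B$, it also gives (2.10) for $n\le k+3$.

Let $n\ge k+4$ and $j=m$. By Lemma 2.1, some solution $\xi$ has a state of norm $1$ at time $k+2$ and of norm at least $c_0e^{\nu(n-k-2)}$ at time $n$. We have $|\xi_{k+1}|\le2m$, $|\xi_{k+2}|\le m$ and $0<\xi^{k,m}_{k+2}\le2$. So $\xi$ is a combination of $\xi^{k,m}$ and $\xi^{k+1,m}$ with coefficients of modulus at most $2m$ and $5m$. The norm of its state at time $n$ is at most $3\max\{|\xi_{n-1}|,|\xi_n|\}$. Hence, for some $l\in\{k,k+1\}$ and $i\in\{n-2,n-1\}$,
$$|\xi^{l,m}_{i+1}|\ge\frac{c_0}{21m}e^{\nu(n-k-2)}.$$
Apply (2.8) between $l$ and $i$, and (2.9) on the remaining intervals, whose lengths are at most $2$. This proves (2.10). All the factors lost are absolute constants or fixed powers of $\eta$, $\bar\mu$, $m$ and $c_0$, which gives the bound on $B$. $\square$

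The next lemma says that the accumulated inertia can be at most linear in $N$ unless the residual becomes large. Put
$$L_0=\nu^{-1}\max\{12B,\ 80\log(1/\nu)\}.$$
For $\mu_n\equiv1$ we have $L_0\le CL(\sigma)$.

**Lemma 2.3.** *There is $C_1\ge1$, depending only on $\gamma$, such that $1\le n\le N$ and $V_n\le12N^2V_1$ imply*
$$\Sigma_{0,n}\le\Sigma^*:=\min\{N^2,\ C_1NL_0\}.$$

*Proof.* Since $\Sigma_{0,n}\le n^2$, we may assume $N\ge L_0$ and $n\ge2$. Define $1=k_0<k_1<\dots<k_r=n$ as follows: $k_i$ is the first index at which the damping of $]k_{i-1},k_i]$ exceeds $\gamma$, or $n$ if there is no such index up to $n$. Let $I_0=\{1\}$ and $I_i=\,]k_{i-1},k_i]$, and let $\ell_i$ be the number of indices in $I_i$.

If $p\in I_i$, $q\in I_{i'}$ and $p\le q$, then $\alpha_{p+1}\cdots\alpha_q\le e^{-\gamma(i'-i-1)}$. Using $2\ell_i\ell_{i'}\le\ell_i^2+\ell_{i'}^2$, we obtain
$$\Sigma_{0,n}\le\frac{e^\gamma}{1-e^{-\gamma}}\Big(1+\sum_{i=1}^r\ell_i^2\Big). \tag{2.11}$$

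Let $J(\ell)$ be the number of $i\ge1$ with $\ell_i\ge\ell$, and let $\Lambda=\log(12N^2)$. Suppose that $\ell>L_0$ and $J=J(\ell)\ge1$. Apply (2.10) across each of these $J$ long intervals, and (2.9) across each of the at most $2J$ gaps that remain. For a gap of length $g$, use
$$\log g\le\nu\ell/40+ge^{-\nu\ell/40}.$$
The gaps have total length at most $N$, so adding the inequalities yields
$$\Lambda\ge\log\frac{V_n}{V_1}\ge J\Big(\nu\ell-3B-\frac{\nu\ell}4\Big)-5Ne^{-\nu\ell/40}\ge\frac{J\nu\ell}2-5Ne^{-\nu\ell/40}.$$
In particular $\nu\ell\le\max\{40\log N,\ 2\Lambda+10\}\le20\Lambda$.

For $\ell\le L_0$ we use instead $\ell J(\ell)\le N$. Altogether,
$$\sum_{i=1}^r\ell_i^2\le2\sum_{\ell\ge1}\ell J(\ell)\le2NL_0+\frac{80\Lambda^2}{\nu^2}+\frac{CN}{\nu^2}e^{-\nu L_0/40}.$$
The last term is at most $CN$ by the choice of $L_0$. For the middle term, note that $N\ge L_0\ge240$, that $(\log x)^2/x$ decreases for $x\ge e^2$, and that $\log L_0=\log(\nu L_0)+\log(1/\nu)\le2\nu L_0$. Therefore
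$$\Lambda^2\le9(\log N)^2\le9N(\log L_0)^2/L_0\le36\nu^2NL_0.$$
The conclusion follows from (2.11). $\square$

We can now state the main result.

**Theorem 2.4.** *Let $0<\sigma<1$ and let $\{\mu_n\}\subset[1,\bar\mu]$ be prescribed. Run Algorithm 1.1 on the function (2.4) with the solver (2.5).*

1. *For each $N\ge1$ there is a unit vector $x_1$ such that, for every $\{\alpha_n\}\subset[0,1]$ and every $n\le N$,*
$$\min\{f(y_n),\|v_n\|\}\ge\frac{c_1}{N},$$
*where $c_1>0$ depends only on $\sigma$ and $\bar\mu$. If $\mu_n\equiv1$, the right-hand side may be replaced by $c/(N\min\{N,L(\sigma)\})$, with $c$ absolute.*

2. *There is a single starting point from which $\liminf_n n(\log n)^2f(y_n)>0$ for every $\{\alpha_n\}\subset[0,1]$.*

3. *From any of these starting points, if $\alpha_n\in[0,1]$ and $\alpha_n\to1$, then $f(y_n)\to+\infty$ at least geometrically.*

*Proof.* 1. Let $j=\lceil2\sqrt{\Sigma^*}\,\rceil\le2N$ and $x_1=e_{0,j}$. Then $V_1\ge1/(3j^2)\ge1/(12N^2)$. Fix $n\le N$.

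If $V_n\ge1$, then $\|v_n\|\ge1$ and $f(y_n)\ge\frac12\|v_n\|^2\ge\frac12$. If $V_n<1$, Lemma 2.3 gives $4\Sigma_{0,n}\le j^2$. Lemma 2.2(a) with $k=0$, together with (2.7), then gives $|\langle y_n,e_{0,j}\rangle|\ge1/6$. In both cases $f(y_n)$ and $\|v_n\|$ are at least $1/(72j^2)$. Since $j^2\le9\Sigma^*$, both bounds follow.

2. Take $x_1=\sum_{i\ge1}i^{-1}e_{0,2^i}$. For large $n$ we have $V_1\ge1/(12n^2)$. Repeat the preceding argument with $N=n$ and with the least $j=2^i$ such that $j^2\ge4C_1nL_0$. It gives $f(y_n)\ge1/(72\,i^24^i)$, where $4^i=O(n)$.

3. Let $\ell=\lceil L_0\rceil$. For all large $k$, (2.10) applies with $n=k+\ell$ and gives $V_{k+\ell}\ge e^{\nu\ell/2}V_k$. Finally, $f(y_n)\ge V_n^2/2$. $\square$

The function, the solver and the starting point are all fixed before $\{\alpha_n\}$. The theorem therefore applies to adaptive and randomized choices of inertia, and to safeguards that enforce the summability condition of [15]. Multiplying $f$ and all $\mu_n$ by one constant extends it to prescribed parameters in any compact subinterval of $]0,\infty[$.

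### 2.3. Upper bounds

We now return to a general $f$. Let $R=\operatorname{dist}(x_1,S)$. We place the origin at the point of $S$ nearest to $x_1$ and assume $\min f=0$. A run that stops has found a minimizer, so we consider only runs that do not stop. We use the inertial parameters
$$T_n=\frac{n+7}8,\qquad\alpha_1=0,\qquad\alpha_n=\frac{T_{n-1}-1}{T_n}=\frac{n-2}{n+7}\quad(n\ge2). \tag{2.12}$$
These parameters, and the energy below, are variants of those of Nesterov [13] and of Chambolle and Dossal [6]. Put
$$\Delta_n=x_{n+1}-x_n,\qquad w_n=(T_n-1)\Delta_n,\qquad u_n=x_{n+1}+w_n,$$
$$F_n=f(y_n),\qquad\omega_n=\langle v_n,\Delta_n\rangle,\qquad D_n=2T_n(T_n-1),$$
$$E_n=\tfrac12\|u_n\|^2+\tfrac12\|w_n\|^2+D_{n+1}F_n,\qquad\Theta_n=\sum_{k=1}^nT_kF_k,\qquad Q_n=\sum_{k=1}^nT_k^2\|v_k\|^2,$$
with $w_0=d_0=0$, $u_0=x_1$ and $E_0=\frac12\|x_1\|^2$.

**Lemma 2.5.** *Assume only (1.2), (2.12), $v_n\in\partial f(y_n)$, and $x_{n+1}=z_n-t_nv_n$ with $0.9\le t_n\le2$. Let $d_n=y_n-x_{n+1}$. Then*
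$$\begin{aligned}E_n-E_{n-1}&+\tfrac25T_nF_n+\tfrac14T_n^2\|v_n\|^2+\tfrac12(T_n-1)\|\Delta_n\|^2\\&\le(1-t_n)D_n\omega_n+16T_n^2\big(\|d_n\|^2+\|d_{n-1}\|^2\big).\end{aligned} \tag{2.13}$$
*Moreover, if $E_n+\frac15\Theta_n\le G$ for $1\le n\le\ell$, then $\frac12\|x_{\ell+1}\|^2\le G-c\,\Theta_\ell$.*

*Proof.* We have $w_{n-1}=T_n(\Delta_n+t_nv_n)$ and $u_{n-1}=u_n+T_nt_nv_n$. The second identity gives
$$\tfrac12\|u_n\|^2-\tfrac12\|u_{n-1}\|^2=-T_nt_n\langle v_n,x_{n+1}\rangle-\tfrac12D_nt_n\omega_n-\tfrac12T_n^2t_n^2\|v_n\|^2.$$
The first gives
$$\|w_{n-1}\|^2\ge T_n(T_n-1)\|\Delta_n+t_nv_n\|^2\ge\|w_n\|^2+(T_n-1)\|\Delta_n\|^2+D_nt_n\omega_n.$$
By convexity,
$$\langle v_n,x_{n+1}\rangle\ge F_n-\|v_n\|\|d_n\|,\qquad\omega_n\ge F_n-F_{n-1}-\|v_n\|(\|d_n\|+\|d_{n-1}\|).$$
The last inequality is needed only for $n\ge2$, as $D_1=0$. Combine these relations, writing $-D_nt_n\omega_n=-D_n\omega_n+(1-t_n)D_n\omega_n$ and using $D_{n+1}-D_n\le T_n/2$. The terms containing $d$ are bounded by
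$$2T_n^2\|v_n\|(\|d_n\|+\|d_{n-1}\|)\le\tfrac18T_n^2\|v_n\|^2+16T_n^2(\|d_n\|^2+\|d_{n-1}\|^2),$$
and (2.13) follows.

Next, $x_{n+1}=(1-1/T_n)x_n+u_n/T_n$. So $x_{\ell+1}$ is a convex combination of $u_1,\dots,u_\ell$, with weights
$$\pi_n=\frac8{n+7}\prod_{k=n+1}^\ell\frac{k-1}{k+7}.$$
By convexity of the squared norm,
$$\tfrac12\|x_{\ell+1}\|^2\le G-\sum_{n=1}^\ell\pi_n\big(D_{n+1}F_n+\tfrac15\Theta_n\big).$$
For $n\ge\ell/2$ we have $\pi_n\ge e^{-8}/\ell$ and $D_{n+1}\ge\ell T_n/8$. Hence $\sum\pi_nD_{n+1}F_n\ge c\sum_{\ell/2\le k\le\ell}T_kF_k$ and $\sum\pi_n\Theta_n\ge c\sum_{k<\ell/2}T_kF_k$. $\square$

*Restarting with period $\ell$* means repeating the values $\alpha_1,\dots,\alpha_\ell$ of (2.12) cyclically. Since $\alpha_1=0$, Lemma 2.5 applies afresh in each cycle.

**Theorem 2.6.** *Let $\mu_n\equiv1$, $0<\sigma\le1/2$ and $N\ge1$. There is a restart period, depending only on $N$ and $\sigma$, for which every run of Algorithm 1.1 on a convex quadratic satisfies*
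$$\min_{n\le N}f(y_n)-\min f\le\frac{CR^2}{N\min\{N,L(\sigma)\}}.$$
*For general $f$, the same holds with another period and with $\sigma^{-2}$ in place of $L(\sigma)$.*

*Proof.* With period $1$ there is no inertia. Since $t_n\ge1/2$ and $\langle v_n,x_{n+1}\rangle=\langle v_n,y_n\rangle\ge F_n$, we get $\|x_{n+1}\|^2\le\|x_n\|^2-F_n$, and so $\min_{n\le N}F_n\le R^2/N$. We may therefore assume that $N\ge2$ and that $\sigma$ is below a small absolute constant.

It suffices to prove $\min_{n\le N}F_n\le CR^2/(N\ell)$ for every period $\ell\le N/2$ in the two cases below, and then to take the largest admissible $\ell$.

By (1.5), $|1-t_n|\le2\sigma$ and $\|d_n\|\le2\sigma\|v_n\|$. Within a cycle, the terms of (2.13) containing $d$, summed up to index $n$, are thus at most $C\sigma^2Q_n$. Young's inequality gives two bounds for the other term on the right:
$$(1-t_n)D_n\omega_n\le\tfrac12(T_n-1)\|\Delta_n\|^2+8\sigma^2T_n^3\|v_n\|^2, \tag{2.14}$$
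$$(1-t_n)D_n\omega_n\le\tfrac18T_n^2\|v_n\|^2+64\sigma^2E_n. \tag{2.15}$$

*Case 1: $f$ is arbitrary and $\ell\le1/(64\sigma^2)$.* As $T_n\le\ell$, (2.13) and (2.14) give
$$E_n+\tfrac25\Theta_n+\tfrac18Q_n\le E_0+C\sigma^2Q_n.$$
The last term is absorbed for small $\sigma$. By Lemma 2.5, each cycle lowers $\|x\|^2$ by at least $c\,\Theta_\ell$, and $\Theta_\ell\ge\frac{\ell^2}{16}\min_{n\le\ell}F_n$. There are at least $N/(2\ell)$ complete cycles, and the bound follows.

*Case 2: $f(x)=\frac12\langle Ax,x\rangle$ and $1/(64\sigma^2)<\ell\le\log(1/\sigma)/(128\sigma^2)$.* Let $a=1/(80\sigma^2\ell^2)$. Decompose $\mathcal H=\mathcal H'\oplus\mathcal H''$ into the spectral subspaces of $A$ for $[0,a]$ and $]a,\infty[$. Lemma 2.5, (2.14) and (2.15) apply to each component, and we mark the corresponding quantities with primes. In a given cycle, put $X=\|x_1'\|^2$ and $Y=\|x_1''\|^2$.

On $\mathcal H'$ we have $\|v_n'\|^2\le2aF_n'$. This implies $8\sigma^2T_n^3\|v'_n\|^2\le\frac15T_nF_n'$ and $Q'_\ell\le2a\ell\,\Theta_\ell'\le2\Theta'_\ell$. By (2.13) and (2.14),
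$$E_n'+\tfrac15\Theta_n'+\tfrac14Q_n'\le\tfrac12X+C\sigma^2(Q_n'+Q_n''). \tag{2.16}$$

On $\mathcal H''$ we use (2.15). Since $(1-64\sigma^2)^{-\ell}\le e^{128\sigma^2\ell}\le1/\sigma$, iterating (2.13) gives
$$E_n''+\tfrac25\Theta_n''+\tfrac18Q_n''\le\sigma^{-1}\big(\tfrac12Y+C\sigma^2(Q_n'+Q_n'')\big).$$
For small $\sigma$ this implies
$$E_n''+\Theta_n''+Q_n''\le C(Y/\sigma+\sigma Q_n'). \tag{2.17}$$
Substituting in (2.16), we find $E'_n+\frac15\Theta_n'\le\frac12X+C\sigma Y$.

Let $X_+$ and $Y_+$ be the values of $X$ and $Y$ in the next cycle. We bound $X_+$ by Lemma 2.5. To bound $Y_+$ we use $x''_{\ell+1}=y''_\ell-d''_\ell$, the estimates $\|y_\ell''\|^2\le2F''_\ell/a\le C\sigma^2E''_\ell$ and $\|d_\ell\|^2\le4\sigma^2Q_\ell$, and (2.17). The result is
$$X_+\le X+C\sigma Y-c\,\Theta'_\ell,\qquad Y_+\le C\sigma Y+C\sigma^2\Theta'_\ell.$$

For small $\sigma$, each cycle therefore lowers $X+Y$ by at least $c(Y+\Theta'_\ell)$. So the sum of $Y+\Theta_\ell'$ over all cycles is at most $CR^2$. By the bound on $Y_+$, the sum of $Y$ over the cycles after the first is at most $C\sigma R^2$. By (2.17), the sum of $\Theta_\ell=\Theta_\ell'+\Theta_\ell''$ over those cycles is at most $CR^2$. At least $N/(3\ell)$ of them are complete by iteration $N$, and we conclude as in Case 1. $\square$

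Theorems 2.4 and 2.6 together prove (1.6). Our last result lets $\mu_n$ react to the solver: any shortfall in step length is carried over to the next iteration. The idea is akin to error feedback for compressed gradients [17].

**Theorem 2.7.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$, and let $f$ be proper, convex and lower semicontinuous, with $S\ne\emptyset$. Run Algorithm 1.1 with (2.12), without restarts, and with*
$$r_0=0,\qquad\mu_n=\frac1{(1-\sigma)(1+r_{n-1})},\qquad r_n=r_{n-1}+1-t_n.$$
*Then $1-\sigma\le\mu_n\le1/(1-\sigma)$ and, for every solver, as long as the run has not stopped,*
$$f(y_N)-\min f\le\frac{32R^2}{N(N+8)}.$$

*Proof.* By (1.5), $(1-\sigma)^2(1+r_{n-1})\le t_n\le1+r_{n-1}$. Induction gives $0\le r_n\le(1-\sigma)^{-2}-1$, and hence the bounds on $\mu_n$. For small $\sigma$ we get $r_n\le3\sigma$, $|1-t_n|\le3\sigma$ and $\|d_n\|\le2\sigma\|v_n\|$. Summation by parts gives
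$$\sum_{n=1}^N(1-t_n)D_n\omega_n=r_ND_N\omega_N+\sum_{n=1}^{N-1}r_n(D_n\omega_n-D_{n+1}\omega_{n+1}). \tag{2.18}$$

Monotonicity of $A$ yields $\langle v_{n+1}-v_n,\ \Delta_{n+1}+d_{n+1}-d_n\rangle\ge0$. Since $\langle v_i,d_i\rangle=0$ and $\Delta_{n+1}=\alpha_{n+1}\Delta_n-t_{n+1}v_{n+1}$, it follows that
$$\omega_{n+1}\ge\alpha_{n+1}\omega_n-2\|v_n\|\|v_{n+1}\|.$$
Now $D_{n+1}\alpha_{n+1}=D_n-\frac74(T_n-1)$, so
$$D_n\omega_n-D_{n+1}\omega_{n+1}\le\tfrac74(T_n-1)\|v_n\|\|\Delta_n\|+2D_{n+1}\|v_n\|\|v_{n+1}\|.$$
Also $D_N\omega_N\le T_N^2\|v_N\|^2+2E_N$. Because $0\le r_n\le3\sigma$, the sum (2.18) is at most
$$6\sigma E_N+C\sigma\Big(Q_N+\sum_{n=1}^N(T_n-1)\|\Delta_n\|^2\Big).$$
Sum (2.13) over $n\le N$. For small $\sigma$, the left-hand side absorbs the bracket and the terms containing $d$. This leaves $(1-6\sigma)E_N\le R^2/2$. Hence $D_{N+1}F_N\le E_N\le R^2$, where $D_{N+1}=N(N+8)/32$. $\square$

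## 3. Conclusion

Suppose that the tolerance $\sigma>0$ is fixed and that the proximal parameters are prescribed and bounded away from $0$ and $\infty$. Then no choice of inertia in $[0,1]$ gives the method of [15] a worst-case objective error $o(1/N)$, even on a single convex quadratic. On that quadratic, every choice with $\alpha_n\to1$, including Güler's, can diverge. For a constant proximal parameter and $\sigma\le1/2$, the largest gain on quadratics is a factor of order $\min\{N,\sigma^{-2}\log(1/\sigma)\}$, and periodic restarting achieves it.

The obstruction comes from the length of the projection step: for small $\sigma$, compensating that length through $\mu_n$ restores the rate $O(1/N^2)$ under the same error test.

For nonquadratic functions with a constant proximal parameter, our upper and lower bounds differ by a factor of order at most $\log(1/\sigma)$, and we do not know which is sharp. Inertial parameters outside $[0,1]$ are not covered by the lower bound.
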